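# The Exact Power of Bounded Counterexamples in Iterative Learning of Infinite Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iterative learner remembers only its last conjecture, which a teacher may refute by a negative counterexample. Jain and Kinber showed that such a learner can *sometimes* learn more if the teacher withholds the counterexamples that exceed all data seen so far. We characterize the classes of infinite languages learnable in this way. For total learners on such classes, bounded counterexamples can *always* replace arbitrary ones: they are equivalent to arbitrary counterexamples together with the maximal element seen. For partial learners the two kinds remain incomparable. We also strengthen the separation of Jain and Kinber. A single overgeneral conjecture, held for one round and answered by one bit, can defeat every iterative learner that receives least counterexamples, knows the number of elements seen, and may make finitely many errors. Finally, the number of elements seen can be more useful than the maximal element.

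## 1 Introduction

In Gold's model of learning in the limit [Gol67], a learner reads the elements of a language and must eventually settle on a grammar for it. Wiehagen [Wie76] restricted the learner's memory to its last conjecture, which gives *iterative* learning. Angluin [Ang88] let a learner ask a teacher whether a conjecture is a subset of the target, and obtain a negative counterexample if it is not.

Jain and Kinber [JK07] combined these ideas. In their criterion **NCIt**, each overgeneral conjecture of an iterative learner receives a counterexample. In **BNCIt**, it receives one only if there is one that does not exceed the largest datum seen. With unrestricted memory the second teacher is never more useful than the first, and on classes of infinite languages the two are equivalent [JK08]. For iterative learners, however, Theorem 15 of [JK07] states that

$$\mathbf{BNCIt}-\mathbf{NCIt}^*\neq\emptyset ,$$

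where the star permits finitely many errors. The learner in that proof bounds the data it has forgotten by noticing that a counterexample is absent. It relies on a known infinite supply of non-members, and there is no uniform bound on the number of its overgeneral conjectures. The opposite separation [JK07, Theorem 17] uses finite languages.

Jha and Seshia [JS17] obtained a similar incomparability for inductive synthesis. For unrestricted memory, one bounded counterexample can be more useful than any fixed number of arbitrary ones [JK06]. The closest later work is [JK11], where **NCIt**-learners get additional information, such as the maximal element or the number of elements seen. That paper shows that the former can be more useful than the latter. To our knowledge, the converse was left open.

In this paper we determine how much the absence of bounded counterexamples is worth on infinite languages, and how little of it is needed for the separation.

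Section 2 contains the definitions. Section 3 characterizes **BNCIt** on classes of infinite languages, for every number of errors (Theorem 4).

Section 4 improves the theorem of Jain and Kinber in two directions. First, for total learners of infinite languages, the separation becomes a strict inclusion, and the gain is exactly that of knowing the maximal element (Theorem 7). Second, one overgeneral conjecture suffices for the separation, even against learners that know the number of elements seen (Theorem 8). This number of overgeneral conjectures is optimal. We also show that the inclusion fails for partial learners (Theorem 10).

Section 5 shows that bounded counterexamples can replace an informant on infinite languages, and that the number of elements can be more useful than the maximal element. Section 6 shows that **BNCIt**-learners of infinite languages never need to abandon a correct conjecture.

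## 2 Preliminaries

### 2.1 Notation

We follow [Rog67]. $N$ is the set of natural numbers, $\varphi$ is an acceptable programming system, and $W_i$ is the domain of $\varphi_i$. Languages are r.e. subsets of $N$. The computable tupling function $\langle\cdots\rangle$ is increasing in each argument. We put $\max(\emptyset)=0$. For $a\in N\cup\{*\}$, $A=^aB$ means that $A$ and $B$ differ in at most $a$ elements (in finitely many, if $a=*$).

For a binary string $u$, let $\mathrm{pos}(u)=\{x<|u| : u(x)=1\}$ and $\mathrm{neg}(u)=\{x<|u| : u(x)=0\}$. We write $u\prec L$ if $u$ is an initial segment of the characteristic function $\chi_L$.

The *content* of a sequence over $N\cup\{\#\}$ is the set of numbers in it. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[n]=T(0)\ldots T(n-1)$. The *ascending text* of an infinite language lists it in strictly increasing order. In comparisons, $\#$ is larger than every number.

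### 2.2 Learning with Negative Counterexamples

**Definition 1** [JK07] An *iterative learner* consists of an initial conjecture $q_0$ and a partial recursive function $F$. In *round* $n$ on a text $T$ for $L$, it computes
$$q_{n+1}=F(q_n,T(n),y_n).$$
The *answer* $y_n$ is an element of a set $S_n$, or $\#$ if $S_n=\emptyset$.

(a) For $\mathbf{NCIt}^a$, $S_n=W_{q_n}-L$.

(b) For $\mathbf{BNCIt}^a$, $S_n=(W_{q_n}-L)\cap[0,m_n]$, where $m_n=\max(\mathrm{content}(T[n]))$ is the *teacher's bound*.

The learner *identifies* $L$ if, for all texts for $L$ and all permitted answers, the $q_n$ are defined and converge to some $q$ with $W_q=^aL$. The name of a criterion also denotes the collection of classes whose members are all identified by one learner.

We omit $a$ when $a=0$. The subscript "tot" requires $F$ to be total. A conjecture $q_n$ is *overgeneral* if $W_{q_n}\not\subseteq L$, and *refuted* if $y_n\ne\#$. The *least answer* is $\min(S_n)$, or $\#$ if $S_n=\emptyset$. All negative results below hold even if the learner is promised least answers.

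For $\mathbf{InfIt}^a$ there are no answers. The iterative learner instead reads an arbitrary *informant*, that is, a listing of all pairs $(x,\chi_L(x))$.

We describe learners as programs whose state is stored in the conjecture, by a one-one padding function with decidable range. To *ask* a set is to conjecture it for one round and note whether it is refuted. When nothing else is specified, the learner conjectures $\emptyset$. Unbounded searches are executed at one step per round.

### 2.3 Learning with Additional Information

**Definition 2** (Based on [JK11]) $\mathbf{MaxNCIt}^a$ and $\mathbf{NumNCIt}^a$ are defined like $\mathbf{NCIt}^a$, except that $F$ has a fourth argument. In round $n$ it is $\max(\mathrm{content}(T[n+1]))$ and $\mathrm{card}(\mathrm{content}(T[n+1]))$, respectively.

Both quantities include the current datum. Our statements refer to this convention. Theorem 12 also covers the convention that excludes it.

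## 3 A Characterization of BNCIt-Learning

Once an iterative learner has settled, it examines the data one at a time, while the teacher watches for overgeneralization. The next definition isolates these two checks.

**Definition 3** A *test system* is a sequence $(u_i,A_i,\psi_i)_{i\in N}$. The binary strings $u_i$ are computable from $i$, and the sets $A_i$ are uniformly r.e. The functions $\psi_i$ are uniformly partial recursive, with values $1$ (*accept*) and $0$ (*reject*).

(a) $L$ *fits* $i$ if $u_i\prec L$, $A_i\subseteq L$, and $\psi_i$ accepts every element of $L$.

(b) The system *$a$-covers* $\mathcal L$ if each $L\in\mathcal L$ fits some $i$, and $A_i=^aL$ whenever $L\in\mathcal L$ fits $i$.

(c) The system is *safe* for $\mathcal L$ if $\psi_i$ is defined on all of $L$ whenever $L\in\mathcal L$, $u_i\prec L$ and $A_i\subseteq L$. It is *strongly safe* if this holds without the assumption $A_i\subseteq L$. It is *total* if every $\psi_i$ is total.

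**Theorem 4** *Let $\mathcal L$ be a class of infinite languages and $a\in N\cup\{*\}$.*

*(a) $\mathcal L\in\mathbf{BNCIt}^a$ iff $\mathcal L$ is $a$-covered by a system that is strongly safe for it.*

*(b) $\mathcal L\in\mathbf{MaxNCIt}^a$ iff $\mathcal L$ is $a$-covered by a system that is safe for it.*

*(c) $\mathcal L\in\mathbf{BNCIt}^a_{\rm tot}$ iff $\mathcal L\in\mathbf{MaxNCIt}^a_{\rm tot}$ iff $\mathcal L$ is $a$-covered by a total system.*

We first turn learners into systems.

**Lemma 5** *In each part of Theorem 4, a learner yields a system of the stated kind. For a total learner, success on ascending texts is enough.*

PROOF. We use least answers. In the *bounded case* of a $\mathbf{BNCIt}^a$-learner, put $G=F$. In the *unbounded case* of a $\mathbf{MaxNCIt}^a$-learner, put $G(q,x,y)=F(q,x,y,x)$. In both cases $G$ describes the learner on increasing sequences.

Let $u$ be a nonempty string with $\mathrm{pos}(u)=\{x_0<\dots<x_{r-1}\}$. Put $b_n=\max\{x_j:j<n\}$ in the bounded case and $b_n=\infty$ in the unbounded case. A *protocol* consists of such a $u$, conjectures $q_0,\dots,q_r$ and answers $y_0,\dots,y_r$ such that:

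- $q_0$ is the initial conjecture, and $q_{n+1}=G(q_n,x_n,y_n)$ for $n<r$;
- each $y_n$ is $\#$ or belongs to $Z_n=\{z\in W_{q_n}\cap\mathrm{neg}(u): z\le b_n\}$.

The protocol is *faulty* if some $Z_n$ contains a number smaller than $y_n$. The protocols form a nonempty r.e. set, and being faulty is an r.e. property.

Enumerate the protocols. For the $i$-th one, write $q=q_r$ and $y=y_r$, and put $u_i=u$ and
$$A_i=(W_q-\mathrm{neg}(u))\ \cup\ \bigcup\{W_{q_n}: n\in E,\ y_n=\#\}.$$
Here $E=\{r\}$ in the bounded case and $E=\{0,\dots,r\}$ in the unbounded case.

The *basic test* accepts every $x<|u|$. For $x\ge|u|$ it computes $G(q,x,y)$, and accepts iff the value is $q$. To compute $\psi_i(x)$, search for a fault for $x$ steps, and then continue this search in parallel with the basic test. Reject if a fault is found first, and otherwise return the result of the basic test. If $F$ is total, so is the system.

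For a faulty protocol, $\psi_i$ is total and accepts only finitely many numbers. Such an $i$ violates no safety condition, and no infinite language fits it. So we consider only protocols without faults.

*Safety.* Let $L\in\mathcal L$ and $u\prec L$. In the unbounded case assume also $A_i\subseteq L$. Then every $y_n$ is the true least answer. For numerical answers this holds because there is no fault. For the answers $\#$, it follows from $b_n<|u|$ in the bounded case, and from $W_{q_n}\subseteq A_i$ in the unbounded case. If $x\in L$ and $x\ge|u|$, then $x_0\ldots x_{r-1}x$ begins a text for $L$, so $G(q,x,y)$ is defined. This is the only use of texts other than the ascending one, and it is unnecessary when $F$ is total.

*A fitting index is correct.* Suppose that $L\in\mathcal L$ fits $i$. As just shown, the protocol is the beginning of the run on the ascending text. The least answer to $q$ remains $y$ in all later rounds: a least counterexample stays least when the bound grows, and $y=\#$ implies $W_q\subseteq A_i\subseteq L$. Since $\psi_i$ accepts all of $L$, the learner keeps $q$ forever. Hence $W_q=^aL$. Now $W_q\cap L\subseteq A_i\subseteq L$ gives $A_i=^aL$.

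*A fitting index exists.* On the ascending text of $L\in\mathcal L$, the learner converges to some $q$ with $W_q-L$ finite. Only finitely many different counterexamples occur in this run. Choose $u\prec L$ so long that convergence occurs while $\mathrm{pos}(u)$ is read, and that $\max(\mathrm{pos}(u))$ exceeds these counterexamples and all elements of $W_q-L$. The run gives a protocol without faults, for which $A_i\subseteq L$. Neither the conjecture nor the answer changes afterwards, so $\psi_i$ accepts all of $L$. ∎

For the converse, a learner has to test data that it has forgotten. As in [JK07], it uses a conjecture that is not refuted. Here, however, no large non-members are known, and there may be none, so the learner need not obtain any bound on the forgotten data. We show that it can obtain a bound whenever the current test requires one.

**Lemma 6** *Suppose that a class $\mathcal L$ of infinite languages is $a$-covered by a strongly safe system. Then $\mathcal L$ is $\mathbf{BNCIt}^a$-identified by a learner that uses only whether its conjectures are refuted. If the system is total, so is the learner.*

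PROOF. Let $L\in\mathcal L$. The teacher's bound tends to infinity, so an overgeneral conjecture that is kept long enough is refuted.

The learner begins by conjecturing $N$ until this is refuted. If that never happens, then $L=N$. Otherwise some non-member lies within the teacher's bound from then on, and two subroutines are available.

- To decide whether $z\in L$, wait for a datum $\ge z$ and then ask $\{z\}$.
- To decide a $\Sigma_1$ statement, ask the r.e. set that is $N$ if the statement is true and $\emptyset$ otherwise. (Replacing a halting oracle by queries is a known device; compare [LZ04].)

The learner now makes attempts $i=0,1,2,\ldots$, moving to the next one when the current one is abandoned.

*Attempt $i$.*

1. Decide whether $u_i\prec L$, and whether $\psi_i$ rejects some element of $A_i$. Abandon the attempt if the first is false or the second is true. Throughout steps 2–4, apply $\psi_i$ to every arriving number, and abandon the attempt if one is rejected.
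2. Wait for a numerical datum. In each following round ask $\{x:x>k\}$, where $k$ is the most recent numerical datum, until this set is not refuted. Keep the last $k$ used.
3. Decide whether $\psi_i$ rejects some number greater than $k$. If so, find such a number $z$ by dovetailing. If not, put $z=k$. Determine $L\cap[0,z]$, and abandon the attempt if $\psi_i$ rejects an element of this set.
4. Conjecture $A_i$, without further changes of state. Abandon the attempt if $A_i$ is refuted.

The learner waits for a value $\psi_i(x)$ only when $x\in L$ and $u_i\prec L$. By strong safety it is therefore defined in every round. All its other work within a round always halts, so a total system gives a total learner.

Steps 1 and 3 take finitely many rounds. So does step 2, because infinitely often the most recent datum is the largest one so far, and the set asked next is then not refuted.

We claim that, when step 4 is reached, $\psi_i$ accepts all data received so far. The data received since the start of step 2 were tested directly. Let $m$ be the teacher's bound in the last round of step 2. All earlier data lie in $L\cap[0,m]$, and the absence of a counterexample means that
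$$\{x:k<x\le m\}\subseteq L. \tag{1}$$
Step 3 verified that $L\cap[0,z]$ is accepted. If no number above $k$ is rejected, then $z=k$. The rest of $L$ is then accepted as well, since $\psi_i$ is defined on $L$. Otherwise $z>k$ is rejected. As the attempt survived, $z\notin L$, and (1) gives $z>m$. Thus $L\cap[0,m]$ is accepted in both cases, which proves the claim.

An attempt is abandoned only if $L$ does not fit $i$. Conversely, if attempt $i$ lasts forever, then $u_i\prec L$, $A_i\subseteq L$, and all of $L$ is accepted. So the learner converges to a grammar for $A_i$, where $i$ is the least index that $L$ fits. By the covering property, $A_i=^aL$. ∎

PROOF (of Theorem 4). It remains to build a $\mathbf{MaxNCIt}^a$-learner from a safe system.

In attempt $i$, the learner checks $u_i\prec L$ by asking singletons, and checks $A_i\subseteq L$ by asking $A_i$. If both hold, then $\psi_i$ is defined on $L$. The learner notes the current maximal element $m$, and from now on tests each arriving number with $\psi_i$. It determines $L\cap[0,m]$ by asking singletons, tests these numbers too, and then keeps the conjecture $A_i$. Any failed check or test starts attempt $i+1$.

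An attempt $i$ lasts forever exactly when $L$ fits $i$, so the learner succeeds. It is total if the system is total. ∎

## 4 Relationship Between Bounded and Arbitrary Counterexamples

Our first consequence is that a total learner of infinite languages never loses by having counterexamples withheld.

**Theorem 7** *For a class $\mathcal L$ of infinite languages and $a\in N\cup\{*\}$, the following are equivalent.*

*(i) $\mathcal L\in\mathbf{BNCIt}^a_{\rm tot}$.*

*(ii) $\mathcal L\in\mathbf{MaxNCIt}^a_{\rm tot}$.*

*(iii) Some total learner $\mathbf{NCIt}^a$-identifies each $L\in\mathcal L$ from its ascending text.*

*(iv) There are uniformly r.e. sets $A_i$ and uniformly recursive sets $B_i$ such that each $L\in\mathcal L$ satisfies $A_i\subseteq L\subseteq B_i$ for some $i$, and $A_i=^aL$ for every such $i$.*

*On classes of infinite languages, $\mathbf{NCIt}^a_{\rm tot}$ is therefore contained in $\mathbf{BNCIt}^a_{\rm tot}$, and the containment is proper.*

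PROOF. By Theorem 4(c), both (i) and (ii) say that a total system $a$-covers $\mathcal L$. On an ascending text the maximal element is the current datum, so (ii) implies (iii). By Lemma 5, (iii) yields a total system.

Given a total system, the sets $A_i\cup\mathrm{pos}(u_i)$ and $\psi_i^{-1}(1)-\mathrm{neg}(u_i)$ satisfy (iv). Conversely, (iv) gives a total system with empty strings $u_i$ and $\psi_i=\chi_{B_i}$.

The containment follows from the implication from (iii) to (i). It is proper by Theorem 8 below. ∎

Next we show that one missing counterexample is enough for the separation.

**Theorem 8** *There are a class $\mathcal L$ of infinite recursive languages and a total learner $\mathbf M$ such that:*

*(a) $\mathbf M$ $\mathbf{BNCIt}$-identifies $\mathcal L$. On each text for a member of $\mathcal L$, its conjecture is overgeneral in at most one round. Of all the answers, it uses only whether this conjecture is refuted.*

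*(b) $\mathcal L\notin\mathbf{NumNCIt}^*$, even for partial learners with least answers.*

A learner that is never overgeneral receives only $\#$, and so it is already an **NCIt**-learner. Hence "one round" is optimal. By Theorem 4, **Num** cannot be replaced by **Max** in (b).

Intuitively, we hide one element among the data that the opponent ignores. When the first element of a second kind arrives, $\mathbf M$ uses its single question to find out whether the hidden element has already passed. The main difficulty is to keep the number of elements from revealing it to the opponent.

We first set up a diagonalization scheme, which will be used three times. Fix an opponent, an initial conjecture, and a computable rule giving the opponent's fourth argument from the data. In a run *relative to $X$*, the answer to $q$ is $\min(W_q-X)$, or $\#$ if $W_q\subseteq X$.

A *record* consists of a sequence $\tau$ of $r$ numbers, conjectures $q_0,\dots,q_r$, answers $y_j\in W_{q_j}\cup\{\#\}$ for $j\le r$, and a number $b$. The conjectures must be those that the opponent computes on $\tau$ with these answers. The records form a nonempty r.e. set. A record is *correct for $X$* if $\mathrm{content}(\tau)\subseteq X$, all its answers are those relative to $X$, and $W_{q_r}-X\subseteq[0,b]$.

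Say that $X$ *extends* $(D,t)$ if $X\cap[0,t]=D$. For finite $D$ we have two facts.

**(R1)** If a record is correct for $D$, and $t$ bounds $D$ and all numbers in the record, then it is correct for every $X$ extending $(D,t)$.

**(R2)** If a record is incorrect for $D$, a search finds a number witnessing this. The witness is an element of $\mathrm{content}(\tau)-D$, an answer $y_j\in D$, an element of $W_{q_j}-D$ below $y_j$, or an element of $W_{q_r}-D$ above $b$. If $t'$ bounds $D$ and the witness, the record is incorrect for every $X$ extending $(D,t')$.

Each application specifies an effective list $R_0,R_1,\ldots$ of records, an initial finite set $D$, a meaning for "$R$ is *stable* for $X$", and a procedure called the *attack*. If the attack on $(R,D,t)$ succeeds, it returns a finite set $E$ of numbers above $t$ such that $R$ is stable for no superset of $D\cup E$.

*Stage $s$.*

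1. Choose a bound $t$ above $\max(D)$, all numbers in $R_s$, and all earlier bounds.
2. Look for a witness that $R_s$ is incorrect for $D$, first checking whether its data lie in $D$. If they do, run the attack on $(R_s,D,t)$ in parallel with the rest of the search. Stop when one of the two succeeds. If it was the attack, add $E$ to $D$.
3. Choose a bound $t'$ above $t$, $\max(D)$ and the witness, if any. Add to $D$ one *extra element* above $t'$, and go to stage $s+1$.

**Lemma 9** *One of the following holds.*

*(α) All stages end. The union $X$ of the sets $D$ is infinite and recursive, and no listed record is both correct and stable for $X$.*

*(β) Some stage never ends, so its attack never succeeds. Its record is correct for every set extending its pair $(D,t)$, and the last conjecture of this record enumerates a finite set.*

PROOF. Suppose that all stages end. Each stage adds an element, and everything added from stage $s$ on exceeds that stage's bound $t$. So $X$ is infinite and recursive. Each record is either incorrect for $X$ by (R2), or not stable for $X$ because the attack succeeded.

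If a stage never ends, its record is correct for $D$. Then (R1) applies, and $W_{q_r}\subseteq D\cup[0,b]$. ∎

PROOF (of Theorem 8). Put
$$\mathrm{el}(\kappa,e,h,v)=2\langle\kappa,e,h,v\rangle+2 .$$
This number is even and exceeds each of its components. We call $e$ its *header* and $h$ its *threshold*. It is *plain* if $\kappa=0$, a *marker* if $\kappa=1$, and an *exit* if $\kappa=2$. Let $V_e=\{x:\varphi_e(x)=0\}$. A marker $w$ with header $e$ is *flagged with $g$* if $\varphi_e(w)=g+1$.

**The learner.** $\mathbf M$ starts with the conjecture $\emptyset$ and obeys the following rules.

1. If a plain datum arrives before any marker, $\mathbf M$ conjectures $V_d$, where $d$ is the header of the first such datum.
2. At the first marker $w$, with header $e$ and threshold $h$, it asks the r.e. set $Q_w$. This set is $\{1,w+1\}$ if $w$ is flagged, and $\{w+1\}$ otherwise.
3. If $Q_w$ is refuted, or as soon as a plain datum above $h$ arrives after $w$, it enters *search mode*. From the answer to $Q_w$ until then, it conjectures $V_e$.
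4. In search mode it conjectures $\emptyset$, stores the arriving markers, and dovetails their computations. When it first finds a marker flagged with some $g$, it outputs $g$ and stops searching.
5. Overriding all other rules, at the first exit it outputs the header of that exit and keeps it forever.

This learner is total. Let $\mathcal L$ consist of all infinite recursive languages that $\mathbf M$ **BNCIt**-identifies with no overgeneral conjecture other than $Q_w$. (Defining a class by its learner is the method of self-learning classes [CK16].) Then (a) holds.

Call a set $X$ of plain elements and markers *closed* if $V_e\subseteq X$ for every header $e$ occurring in $X$, and $W_g\subseteq X$ whenever a marker in $X$ is flagged with $g$. On a closed set, only $Q_w$ can be overgeneral. The following languages belong to $\mathcal L$.

**(K1)** Every infinite recursive $V_d$ consisting of plain elements with header $d$.

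**(K2)** Every infinite recursive closed $V_e$ whose markers all have header $e$ and a common threshold $h$, and whose plain elements are at most $h$.

Indeed, the first marker $w$ is unflagged and is the largest datum so far. So $Q_w=\{w+1\}$ is not refuted, and $\mathbf M$ keeps $V_e$.

**(K3)** Every recursive closed $Y$ with the following properties. Its markers have a common threshold $h$. It contains a plain $x>h$ that exceeds all its unflagged markers. It contains infinitely many flagged markers, and every flagged marker in it is flagged with a grammar for $Y$.

Here it suffices to see that $\mathbf M$ enters search mode. This is clear if $x$ arrives after the first marker $w$. If $x$ arrives before $w$, then $Q_w$ is refuted: either $w$ is flagged and $1\in Q_w$, or $w+1\le x$.

**(K4)** For each recursive closed $X$ and each $t$, some superset of $X$ that agrees with $X$ on $[0,t]$.

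By Kleene's recursion theorem there is a $g$ with $W_g=X\cup\{\mathrm{el}(2,g,t,v):v\in N\}$, and this language serves.

Now suppose that an opponent with transition function $F(q,x,y,c)$ $\mathbf{NumNCIt}^*$-identifies $\mathcal L$ with least answers. We call $c$ the *count*. The *end* of a run or record is the triple $(q,y,n)$ of its last conjecture, the answer to that conjecture, and its final count.

**Phase 1: plain elements that are ignored.** Call a record with end $(q,y,n)$ stable for $X$ if $F(q,x,y,c)=q$ for all $x\in X$ and $c>n$.

By the recursion theorem, the following instance of the scheme can use its own index $d$. List all records and start with $D=\emptyset$. Define $\varphi_d(x)=0$ when $x$ enters $D$. Extra elements are plain with header $d$. The attack searches for $c>n$ and $x$ with $F(q,x,y,c){\downarrow}\ne q$, where $x$ either lies in $D$ or is a plain element above $t$ with header $d$. It returns $\{x\}-D$.

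In case (α), $X=V_d$ belongs to $\mathcal L$ by (K1). By the locking sequence argument [BB75], there is a finite sequence over $X$ after which no continuation within $X$ changes the conjecture. Otherwise one could build a text for $X$ with infinitely many changes. This conjecture enumerates a finite variant of $X$, so for a suitable $b$ we get a record correct for $X$. As $X$ is infinite, a continuation can present any $x\in X$ with any count $c>n$. The record is therefore stable, a contradiction.

So (β) holds. Let $D_1=V_d$ and $t_1$ be the set and the bound of the last stage, and let $q^*$ be the last conjecture of its record. Let $\sigma$ be the sequence of this record, followed by the remaining elements of $D_1$, once each. Let $P$ be the set of plain elements above $t_1$ with header $d$.

For $x\in P$, (K4) gives a member of $\mathcal L$ that contains $x$ and extends $(D_1,t_1)$. So the run on $\sigma x$ is defined. As the attack fails, this run keeps $q^*$ after the recorded part. With $n^*=\mathrm{card}(D_1)+1$, we obtain:

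**(∗)** For every $x\in P$ and every $X$ extending $(D_1,t_1)$, the run on $\sigma x$ relative to $X$ ends with conjecture $q^*$ and count $n^*$.

**Phase 2: markers that are ignored.** Fix $z\in P$. A *shifted run* starts with conjecture $q^*$ and reads numbers outside $D_1$. Its count is $n^*$ plus the number of distinct data it has read. We now list the records of shifted runs. Call such a record, or its end $(q,y,n)$, stable for $X$ if $F(q,x,y,c)=q$ for all $x\in X-D_1$ and $c>n$.

By the recursion theorem, the construction can use its own index $e$. Start with $D=D_1\cup\{z\}$, and define $\varphi_e(x)=0$ for every $x$ that is in $D$ or enters it. The extra element of a stage is $\mathrm{el}(1,e,z,\langle t',0\rangle)$.

Consider a stage whose record has its data in $D$ and has end $(q,y,n)$. Note that $n\le\mathrm{card}(D)+1$. Let $x_t$ be the least element of $P$ above $t$, and put
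$$w_c=\mathrm{el}(1,e,z,\langle t,c\rangle),\qquad Y=D\cup\{x_t\}\cup\{w_c:c\ge\mathrm{card}(D)+2\}.$$
Compute a grammar $g$ for $Y$. The attack dovetails the computations

- $F(q,x,y,c)$, for $x\in D-D_1$ and $c>n$;
- $F(q,w_c,y,c)$, for $c\ge\mathrm{card}(D)+2$.

If one of them returns a value other than $q$, the attack succeeds, with $E=\emptyset$ or $E=\{w_c\}$ respectively. Whenever a computation of the second kind returns $q$, we flag $w_c$ with $g$. Different stages use different markers, and no flagged marker ever enters $D$. So $\varphi_e$ is well defined.

*Case (α).* The union $X=V_e$ belongs to $\mathcal L$ by (K2), and it extends $(D_1,t_1)$. All runs in this case are relative to $X$. Let $X'=X-D_1$.

Call sequences $\tau,\tilde\tau$ over $X'$ *twins* if the following two conditions hold.

- $\mathrm{content}(\tau)=\mathrm{content}(\tilde\tau)\cup\{p\}$ for some $p\notin\mathrm{content}(\tilde\tau)$.
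- The ordinary run on $\sigma\tau$ and the shifted run on $\tilde\tau$ end with the same conjecture.

The two runs then have the same end. By (∗), the one-element sequence $z$ and the empty sequence are twins. Appending the same element of $X'-\mathrm{content}(\tau)$ to twins gives twins again.

We claim that some twins have a stable end. Suppose not, and take any twins, with end $(q,y,n)$. Let $c>n$ be least such that $F(q,x,y,c)=q$ fails for some $x\in X'$. Choose this $x$ outside $\mathrm{content}(\tau)$ if possible. Choose distinct $v_{n+1},\dots,v_c\in X'-(\mathrm{content}(\tau)\cup\{x\})$, and put $\gamma=v_{n+1}\ldots v_{c-1}$. By the minimality of $c$, appending $\gamma$ leaves both runs at $q$.

If $x\notin\mathrm{content}(\tau)$, pass to $(\tau\gamma x,\ \tilde\tau\gamma x)$. Otherwise the choice of $x$ gives $F(q,v_c,y,c)=q$, and we proceed as follows.

- If $x\in\mathrm{content}(\tilde\tau)$, pass to $(\tau\gamma v_cx,\ \tilde\tau\gamma v_cx)$.
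- If $x=p$, pass to $(\tau\gamma v_cx,\ \tilde\tau\gamma x)$. Now $v_c$ takes over the role of $p$.

In all three cases, both runs read the final $x$ with conjecture $q$, answer $y$ and count $c$. This transition is defined because $X\in\mathcal L$. Thus we have twins again, and the ordinary run has changed its conjecture.

Alternate this extension with appending the least element of $X'-\mathrm{content}(\tau)$ to both sequences. In the limit, $\sigma\tau$ becomes a text for $X$ with infinitely many changes of conjecture. This contradiction proves the claim.

Take twins with a stable end $(q,y,n)$. On $\sigma\tau$ followed by the remaining elements of $X$, the opponent converges to $q$, so $W_q-X$ is finite. The shifted run on $\tilde\tau$ therefore gives a record that is correct and stable for $X$. This contradicts (α).

*Case (β).* Use the notation of the last stage, and let $\tau$ be the sequence of its record. Then $V_e=D$, the set $W_q$ is finite, and $Y$ is recursive and closed. Let $\delta$ list $D-D_1-\mathrm{content}(\tau)$ without repetition, and let $k=\mathrm{card}(D)$. Consider the text
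$$T=\sigma\,x_t\,\tau\,\delta\,w_{k+2}\,w_{k+3}\ldots$$
for $Y$. The counts along $\tau$ are those of the shifted run, and each $w_c$ arrives with count $c$.

By (K4), some $L\in\mathcal L$ contains $Y$ and extends $(D,t)$. Every prefix of $T$ begins a text for $L$, so the run on $T$ relative to $L$ is defined throughout. By (∗) and Lemma 9, it reaches $q$ with answer $y$ after $\sigma x_t\tau$. Inductively, each later transition is one of the computations of the attack, and hence returns $q$.

Consequently every $w_c\in Y$ is flagged with $g$. Since $x_t>\max(D)\ge z$, (K3) gives $Y\in\mathcal L$. The set $Y$ also extends $(D,t)$, so the run on $T$ relative to $Y$ is the same run. It converges to $q$, although $W_q$ is finite and $Y$ is infinite. This contradiction proves (b). ∎

The containment in Theorem 7 needs infinite languages. The class consisting of $N$ and its nonempty finite initial segments is not in $\mathbf{BNCIt}^*$ [JK07, Theorem 17], although it has an obvious total **NCIt**-learner.

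We now show that totality is needed as well. Thus the equivalence of the two teachers on infinite languages, which holds with unrestricted memory, fails in both directions for partial iterative learners. That partial iterative learners can be stronger than total ones is known in other settings [CM09, KKS20].

**Theorem 10** *Some class of infinite languages belongs to $\mathbf{NCIt}-\mathbf{BNCIt}^*$.*

PROOF. Let
$$I_f=\{\mathrm{el}(0,f,0,v):v\in N\},\qquad J_{f,k}=\{\mathrm{el}(2,f,k,v):v\in N\},$$
$$C_{f,i,k}=\{\mathrm{el}(1,f,\langle i,k\rangle,v):v\in N\},\qquad C_f=\bigcup_{i,k}C_{f,i,k}.$$
For $w\in C_{f,i,k}$ put $\mathrm{val}(w)=\varphi_f(\langle i,w\rangle)$. Let $X_f=I_f\cup\{w\in C_f:\mathrm{val}(w)=0\}$. The class consists of the following languages, for all $f,i,k$:

1. $X_f$;
2. $X_f\cup C_{f,i,k}$, provided that $\mathrm{val}(w)=1$ for all $w\in C_{f,i,k}$;
3. $D\cup J_{f,k}$, for finite $D\subseteq I_f\cup C_f$.

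An **NCIt**-learner reads $f$ from its first numerical datum and asks $I_f$, retaining the data of these two rounds. The set $I_f$ is refuted exactly for languages of the third kind. In that case the learner collects $D$ and reads $k$ from any exit. Otherwise val is defined on all data from $C_f$. The learner then conjectures $X_f$ until it meets some $w\in C_{f,i,k}$ with value $1$, and conjectures $X_f\cup C_{f,i,k}$ from then on.

Suppose that the class is in $\mathbf{BNCIt}^*$. By Theorem 4(a), it is $*$-covered by a strongly safe system. Choose $f$ with $\varphi_f(\langle i,x\rangle)=\psi_i(x)$ for all $i,x$. Let $X_f$ fit $i$, and put $k=|u_i|$.

Take any $w\in C_{f,i,k}$. The language $L=\{x\in X_f:x<k\}\cup\{w\}\cup J_{f,k}$ is in the class, and $u_i\prec L$. Hence $\psi_i(w)$ is defined. It is not $0$, since then $w$ would be a rejected element of $X_f$. So $\psi_i(w)=1$.

It follows that $C_{f,i,k}$ is disjoint from $X_f$, and that $X_f\cup C_{f,i,k}$ is in the class and also fits $i$. Then $A_i$ is a finite variant of two sets that differ infinitely, a contradiction. ∎

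## 5 Comparison With Other Criteria of Learning

Jain and Kinber proved that arbitrary counterexamples can replace an informant [JK07, Theorem 28]. On infinite languages, bounded counterexamples suffice, and totality is not required. The second part of the set $A_i$ below is taken from their Lemma 26.

**Theorem 11** *For $a\in N\cup\{*\}$, every class of infinite languages in $\mathbf{InfIt}^a$ belongs to $\mathbf{BNCIt}^a$.*

PROOF. Let $F$ be the transition function of the given learner. Enumerate the strings $u$ for which its run on $(0,u(0)),\dots,(|u|-1,u(|u|-1))$ is defined. If the $i$-th string $u_i$ leads to the conjecture $q$, put
$$A_i=(W_q-\mathrm{neg}(u_i))\cup\{x\ge|u_i|:F(q,(x,0)){\downarrow}\ne q\}.$$
Let $\psi_i$ accept all $x<|u_i|$. For other $x$, it computes $F(q,(x,1))$ and accepts iff the value is $q$.

If $L$ is in the class and $u_i\prec L$, any correctly labelled pair can come next in an informant for $L$. So the system is strongly safe.

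If $L$ fits $i$, the learner keeps $q$ on the remainder of the informant $(0,\chi_L(0)),(1,\chi_L(1)),\ldots$. Positive pairs do not change $q$ because they are accepted, and negative pairs do not because $A_i\subseteq L$. Thus $W_q=^aL$, and $W_q\cap L\subseteq A_i\subseteq L$ gives $A_i=^aL$.

Finally, $L$ fits $i$ whenever $u_i\prec L$ reaches beyond the point of convergence on this informant and beyond all errors of the final conjecture. Theorem 4(a) now applies. ∎

By Theorems 7 and 8, the maximal element can be more useful than the number of elements. We now prove the converse.

**Theorem 12** *Some class of infinite recursive languages is $\mathbf{NumNCIt}$-identified by a learner that ignores all answers, but belongs neither to $\mathbf{MaxNCIt}^*$ nor to $\mathbf{BNCIt}^*$. This remains true if either quantity in Definition 2 is computed from $T[n]$ in place of $T[n+1]$.*

PROOF. Let $U_e=\{x:\varphi_e(\langle x,0\rangle)=0\}$. On a plain datum $x$ with header $e$ and count $c$, the learner computes $\varphi_e(\langle x,c\rangle)$. If the value is $0$, it conjectures $U_e$. If the value is $g+1$, it outputs $g$ and ignores all further data. On an exit with header $g$, it likewise outputs $g$ and ignores all further data. If counts are computed from $T[n]$, it first adds $1$ to them.

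Let $\mathcal C$ be the class of infinite recursive languages that this learner identifies.

Suppose that an opponent identifies $\mathcal C$ with finitely many errors, using least answers and the fourth argument $\max(\mathrm{content}(T[n]))$. This argument and $T(n)$ determine $\max(\mathrm{content}(T[n+1]))$. It therefore suffices to refute this assumption. The statement about $\mathbf{BNCIt}^*$ then follows from Theorem 4.

We apply Lemma 9 to the list of all records, starting with $D=\emptyset$ and obtaining the header $e$ from the recursion theorem. Call a record with last conjecture $q$ and last answer $y$ stable for $X$ if its continuation by any data from $X$, with the answer $y$, keeps $q$. When $x$ enters $D$, define $\varphi_e(\langle x,c\rangle)=0$ for all $c$. The extra element of a stage is $\mathrm{el}(0,e,t',0)$.

In a stage with set $D$ and bound $t$, let $\delta$ list $D$, let $k=\mathrm{card}(D)$, and let $w_i=\mathrm{el}(0,e,t,i+1)$. Let $g$ be a grammar for $Y=D\cup\{w_i:i\in N\}$. The attack performs the following *trials*, for $i=0,1,\ldots$ in turn.

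1. Define $\varphi_e(\langle w,c\rangle)=0$ for $w\in\{w_i,w_{i+1}\}$ and $1\le c\le k+3$.
2. Continue the recorded run on $\delta w_iw_{i+1}$ with the answer $y$. At the first change of conjecture, succeed with $E=\{w_i,w_{i+1}\}$.
3. If the continuation finishes without a change, define $\varphi_e(\langle w_i,c\rangle)=g+1$ for all $c>k+3$.

Later trials do not involve $w_i$, and different stages use different elements. So $\varphi_e$ is well defined.

In case (α), $X=U_e$ belongs to $\mathcal C$. A locking sequence gives a record that is correct and stable for $X$, a contradiction.

In case (β), suppose first that trial $i$ of the last stage diverges. By the recursion theorem, choose $g'$ with
$$W_{g'}=D\cup\{w_i,w_{i+1}\}\cup\{\mathrm{el}(2,g',t,v):v\in N\}.$$
On a text for this language, our learner uses only counts from $1$ to $k+3$ before the first exit. All the values it computes are $0$, so $W_{g'}\in\mathcal C$. The record is correct for $W_{g'}$. Hence the opponent diverges on a valid input, which is impossible.

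Thus every trial finishes without a change. All values needed by our learner on $Y$ are then defined, and on each text for $Y$ some $w_i$ arrives with a count above $k+3$. So $Y\in\mathcal C$.

Continue the recorded run on $\delta w_0w_1w_2\ldots$. The transitions on $\delta w_0$ were computed in trial $0$. The datum $w_{i+1}$ arrives with previous maximum $w_i$, exactly as in trial $i$. Hence the opponent converges to $q$ on a text for the infinite language $Y$, while $W_q$ is finite. This is a contradiction. ∎

## 6 Non-U-shaped Learning

**NCIt**-learners never need to abandon a correct conjecture [JK07, Theorem 39]. The construction in Lemma 6 gives the corresponding result for bounded counterexamples.

**Theorem 13** *Every class of infinite languages in $\mathbf{BNCIt}$ has a $\mathbf{BNCIt}$-learner that never changes a correct conjecture, even syntactically.*

PROOF. Apply Lemma 5 and then Lemma 6. If $L=N$, the first conjecture is kept forever.

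Let $L\ne N$. Outside step 4, the learner conjectures only $\emptyset$, $N$, singletons, and sets $\{x:x>k\}$ with $k\in L$. None of these equals $L$. If $A_i=L$ in step 4, then $A_i$ is never refuted, and by step 1 no element of it is rejected. So the conjecture never changes again. ∎

## 7 Conclusion

For total iterative learners of infinite languages, withholding large counterexamples is worth exactly as much as revealing the maximal element seen. One withheld counterexample can already achieve something that least counterexamples and the number of elements cannot achieve together.

For partial learners, Theorem 4 identifies the one advantage that arbitrary counterexamples retain on infinite languages. They can certify an inclusion before the learner starts a computation whose termination depends on it.

Our characterization does not cover classes containing finite languages, where the teacher's bound may stop growing. Describing **BNCIt** on those classes remains open.
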